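\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\OO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\PH}{\ensuremath{\mathsf{PH}}}
\newcommand{\PNP}{\ensuremath{\mathsf{P}^{\mathsf{NP}}}}
\newcommand{\PSPACE}{\ensuremath{\mathsf{PSPACE}}}
\newcommand{\Collapse}{\ensuremath{\mathsf{\Pi_2^P}\subseteq\mathsf{\Sigma_2^P}/\mathsf{poly}}}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\Sol}{Sol}
\newcommand{\defbox}[2]{\begin{center}\fbox{\begin{minipage}{0.94\textwidth}
\textbf{#1}\par\smallskip #2\end{minipage}}\end{center}}
\newcommand{\problemdef}[3]{\defbox{#1}{Input: #2\par Question: #3}}

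\begin{document}

\title{A Nonlinear Frank--Tardos Theorem\\ for Zero-Error Preprocessing with NP-Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The theorem of Frank and Tardos is the standard way to remove long numbers in kernelization. It shortens $k$ numbers while preserving the signs of all \emph{linear} forms with small coefficients. We prove a nonlinear counterpart for preprocessing that may call a SAT-solver, as proposed by Molter and Zehavi. A zero-error randomized polynomial-time algorithm with an \NP-oracle turns $k$ integers of arbitrary length into $k^{\OO(1)}$ bits. From these bits one can recover, in polynomial space, the sign at these integers of every arithmetic circuit of size and formal degree at most~$k$.

This gives a meta-theorem for numerical problems, parameterized by the input size when each number counts as one symbol. Every such problem that is decidable by these sign tests in space polynomial in the parameter has a zero-error polynomial oracle compression into quantified Boolean formulas. If it is \PSPACE-hard, then the compression is a kernel.

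We also delimit the method. Unless the polynomial hierarchy collapses, the threshold version of weighted model counting, parameterized by the size of the formula, has no polynomial compression, even with two-sided error and an \NP-oracle. Finally, for circuits with gates that test membership in a solution set, we show that zero-error polynomial oracle compression of $\exists\forall$-satisfiability is characterized by VC-dimension. The negative direction assumes a subexponential circuit lower bound for the second level of the hierarchy.
\end{abstract}

\section{Introduction}
\emph{Kernelization} measures how much of an instance can be removed before the expensive part of a computation begins. A polynomial kernel reduces an instance with parameter $k$, in polynomial time, to an equivalent instance of size $k^{\OO(1)}$. A polynomial \emph{compression} does the same, but may output an instance of another problem. We refer to the book by Fomin et al.~\cite{FLSZ}.

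For problems beyond \NP, Molter and Zehavi~\cite{MZ} proposed to let the preprocessing routine call a SAT-solver. They named the resulting notions \PNP-kernel and \PNP-compression, and extended the composition method for lower bounds to them.

\paragraph{What Can a SAT-Solver Remove?}
The kernels in~\cite{MZ} ask the oracle an explicit list of questions about the input, such as whether a vertex lies in a large clique, and then apply ordinary reduction rules. This leaves the main question about the model open. Is there a general kind of data that a SAT-solver can remove, and that known preprocessing techniques cannot handle? We show that long numbers are such data.

\paragraph{Kernelization in the Presence of Long Numbers.}
An instance that consists of $k$ numbers can be arbitrarily large. Frank and Tardos~\cite{FT} showed how to replace $a\in\mathbb{Q}^k$, in polynomial time, by an integer vector $\bar a$ of $(k+\log N)^{\OO(1)}$ bits such that $\langle u,a\rangle$ and $\langle u,\bar a\rangle$ have the same sign for all $u\in\Z^k$ with $\|u\|_1<N$. This yields kernels for many weighted problems~\cite{EKMR,BBFNN}.

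By linearization, the same theorem handles families of polynomials that together use polynomially many monomials. Many problems are not of this kind. For example, the vertices and edges of a polytope are determined by the signs of the minors of its constraint matrix, and these minors span a space of exponential dimension. Reduction modulo a random prime, as used by Harnik and Naor~\cite{HN}, preserves which minors vanish, but loses their signs. Moreover, a short equivalent integer vector need not exist. Already the orientations of all triples among $k$ points in the plane can force coordinates with exponentially many bits~\cite{GPS}. A nonlinear version of the theorem must therefore output some other description of the signs.

\paragraph{Our Contributions.}
Our algorithms are \emph{zero-error}. They use random bits and may report failure, but every other output is correct and small. They become deterministic under a standard derandomization hypothesis (Section~\ref{sec:zero}). We prove the following.
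\begin{itemize}
\item \textbf{Signs of Polynomials.} Our main result is a zero-error \PNP-algorithm that maps $a\in\Z^k$ to a string of length $k^{\OO(1)}$. Given this string and any arithmetic circuit $C$ of size and formal degree at most $k$, the sign of $C(a)$ can be computed in space $k^{\OO(1)}$. This result is unconditional. (See Section~\ref{sec:signs}.)

\item \textbf{Numerical Problems.} Parameterize a problem by its input size, counting each number as one symbol. If it is decidable by such sign tests in space polynomial in the parameter, then it has a zero-error polynomial \PNP-compression into QBF. If it is also \PSPACE-hard, then it has a zero-error polynomial \PNP-kernel. For instance, we obtain compressions for the diameter and the number of vertices of a polytope, and a kernel for predicting the simplex method. (See Section~\ref{sec:meta}.)

\item \textbf{Weighted Model Counting.} It matters that the polynomials are easy to evaluate. Comparing a weighted model count with a threshold is a single sign test of a multilinear polynomial. We show that it has no compression of size polynomial in the formula, even with two-sided error and an \NP-oracle, unless the polynomial hierarchy collapses. (See Section~\ref{sec:wmc}.)

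\item \textbf{General Solution Sets.} Every polynomial-time checkable family of solution sets of polynomial VC-dimension can be compressed without loss by a zero-error \PNP-algorithm. For $\exists\forall$-satisfiability of circuits with gates that test membership in such sets, the VC-dimension condition is also necessary. Necessity assumes a subexponential version of the hypothesis used in~\cite{MZ}. (See Section~\ref{sec:vc}.)
\end{itemize}
To our knowledge, no polynomial compression was known for the signs of the minors of a matrix, with or without an \NP-oracle. We do not prove that the oracle is necessary for our main result.

\paragraph{Related Work and Origins of the Techniques.}
Determining all signs means locating a point in an arrangement of exponentially many hypersurfaces. Fournier and Koiran~\cite{FK} do this for hyperplanes with an \NP-oracle. Grigoriev~\cite{Gri} and Koiran and Perifel~\cite{KP} treat general hypersurfaces, but use tests of exponential degree whose construction takes polynomial space. Jansen, Roy, and W{\l}odarczyk~\cite{JRW} prove polynomial lower bounds on the compression of additive weights.

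The outer loop of our algorithm is known. It is the reweighting method of boosting~\cite{Fre,Cla}, which also underlies sample compression~\cite{MY}. Sampling with an \NP-oracle in order to learn a function exactly goes back to Bshouty et al.~\cite{BCGKT}. Their hypotheses are small circuits. Ours are points with very many digits, and the difficulty is to give such a point a short name that can be decoded in small space. We do so with an isolation lemma in the spirit of Mulmuley, Vazirani, and Vazirani~\cite{MVV}. It is known that generic linear perturbations make semialgebraic optimization well behaved, see e.g.~\cite{BDL}. We need a quantitative form in which the number of random bits does not depend on the precision.

Kernel lower bounds usually come from OR- and AND-compositions~\cite{FS,Dru,FG}, or from their counting variants~\cite{LMSZ}. Section~\ref{sec:vc} follows this route. Section~\ref{sec:wmc} instead combines three ideas from other areas: the one-way communication lower bound for comparing numbers~\cite{MNSW}, Kaufman's proof of the projection theorem for fractal sets~\cite{Kau}, and the fact that short lists of candidate answers yield small circuits~\cite{ABG}.

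\section{Preliminaries}\label{sec:prelims}
We write $[n]=\{1,\ldots,n\}$. Logarithms are to base two, and $\|\cdot\|$ is the maximum norm.

\paragraph{Classical Complexity.}
We write \PH{} for the polynomial hierarchy and QBF for the \PSPACE-complete problem of evaluating quantified Boolean formulas. The problem $\exists\forall$-DNF is its $\mathsf{\Sigma_2^P}$-complete restriction to the prefix $\exists\forall$ and to formulas in disjunctive normal form. We use two results on oracles.

\begin{fact}[\cite{BGP}]\label{fact:sample}
There is a randomized polynomial-time algorithm with an \NP-oracle that, given a satisfiable circuit, fails with probability at most $1/2$ and otherwise returns a uniformly random satisfying assignment.
\end{fact}

\begin{fact}[\cite{Sto}]\label{fact:count}
For every predicate $E$ in \PH{} and every constant $\varepsilon>0$, the number of $y\in\{0,1\}^q$ with $E(x,y)$ can be approximated within a factor of $1+\varepsilon$ in deterministic time $(|x|+q)^{\OO(1)}$ with an oracle in \PH.
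\end{fact}

\paragraph{Parameterized Complexity.}
A \emph{polynomial compression} of a parameterized problem $Q$ into a language $R$ maps each instance $(x,k)$ to a string of length $k^{\OO(1)}$ that lies in $R$ if and only if $(x,k)\in Q$. It is a \emph{polynomial kernel} if the output is an instance of $Q$ with parameter $k^{\OO(1)}$. The prefix \PNP{} means that the map is computed in polynomial time with an \NP-oracle~\cite{MZ}.

\paragraph{Arithmetic Circuits.}
An arithmetic circuit is built from variables and the constant $1$ by binary gates $+$, $-$, and $\times$. Variables and the constant have \emph{formal degree} one. A product gate adds the formal degrees of its arguments, and the other gates take their maximum. Let $\mathcal{C}_k$ be the set of circuits in $k$ variables with at most $k$ gates, each of formal degree at most $k$.

By induction, if the $j$th gate has formal degree $e$, then the absolute values of the coefficients of its polynomial sum to at most $2^{je}$. Hence, for $C\in\mathcal{C}_k$, $U\ge1$, and $b,b'\in[-U,U]^k$,
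\begin{equation}\label{eq:lip}
|C(b)-C(b')|\le 2^{k^2+k}\,U^k\,\|b-b'\|.
\end{equation}
The value of $C$ at a rational point can be computed exactly in polynomial time.

\paragraph{Real Algebraic Geometry.}
A \emph{sign vector} of polynomials $p_1,\ldots,p_q$ is the vector of their signs at some real point. Single points count as intervals below, and we assume $q,e,r\ge2$.

\begin{fact}[\cite{Ren,BPR}; for (a), see also~\cite{KP}]\label{fact:real}\leavevmode
\begin{enumerate}
\item[(a)] Any $q$ real polynomials of degree at most $e$ in $r$ variables have $(qe)^{\OO(r)}$ sign vectors. If their coefficients are $\beta$-bit integers, then the sign vectors can be listed in work space $(r\log(qe)+\log\beta)^{\OO(1)}$.
\item[(b)] Suppose that a subset of $\R$ is defined by an $\exists\forall$-formula with $r$ quantified real variables and $q$ polynomials of degree at most $e$, with arbitrary real coefficients. Then it is a union of at most $(qe)^{r^{\OO(1)}}$ intervals.
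\item[(c)] The truth of $\exists\forall$-sentences over the reals, built from integer polynomials of constant degree, is decidable in polynomial space.
\end{enumerate}
\end{fact}

\section{Zero-Error Oracle Kernels}\label{sec:zero}
In this section, we define our model and give the outer loop shared by our algorithms.

\defbox{Zero-Error \PNP-Algorithm}{A \emph{zero-error \PNP-algorithm} is a randomized polynomial-time algorithm with an \NP-oracle such that, on every input,
\begin{enumerate}
\item it reports failure with probability at most $1/2$, and
\item every run that does not report failure produces a correct output within the required size bound.
\end{enumerate}
\emph{Zero-error polynomial \PNP-kernels} and \emph{\PNP-compressions} are polynomial kernels and compressions computed by such algorithms.}

Repetition makes the failure probability exponentially small without enlarging the output. The model is close to the deterministic one in the following sense.

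\begin{observation}
Every zero-error \PNP-algorithm can be made deterministic with polynomial advice. It can be made deterministic without advice if some language in $\mathsf{DTIME}(2^{\OO(n)})$ requires circuits with SAT-gates of size $2^{\Omega(n)}$ for all large $n$.
\end{observation}
\begin{proof}
After repetition, one random string succeeds on all inputs of a given length. Under the stated hypothesis, there is a pseudorandom generator with logarithmic seed length against polynomial-size circuits with SAT-gates~\cite{KvM}. We try all seeds and keep the first run that does not fail.
\end{proof}

The next lemma is the standard reweighting argument~\cite{Fre,Cla}, run on a domain of exponential size. The numbers $\kappa,d\ge1$ are polynomially bounded in the input length, and the family $\mathcal{G}$ may depend on the input.

\begin{lemma}\label{lem:boost}
Let $\mathcal{G}$ be a family of at most $2^d$ subsets of $\{0,1\}^\kappa$, let $D=6(d+\kappa+5)$, and let $T=4\kappa+1$. Suppose that a zero-error \PNP-subroutine, given any list $S$ of $D$ points of $\{0,1\}^\kappa$, returns a Boolean circuit for a set in $\mathcal{G}$ that contains $S$. Then a zero-error \PNP-algorithm finds $T$ successful runs of the subroutine, with results $G_1,\ldots,G_T$, such that every point lies in more than $T/2$ of these sets.
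\end{lemma}
\begin{proof}
In round $j$, give the point $y$ the weight $w_j(y)=2^{|\{i<j\,\mid\, y\notin G_i\}|}$. Draw $D$ independent points with probability proportional to $w_j$. To do so, apply Fact~\ref{fact:sample} to the pairs $(y,u)$ with an integer $0\le u<w_j(y)$. Run the subroutine on these points to obtain $G_j$. After round $T$, check the conclusion of the lemma with one oracle call, and fail if it does not hold. By repetition, we may assume that the sampler and the subroutine fail with total probability at most $1/8$.

Call a set \emph{poor} in round $j$ if its complement has more than $1/8$ of the weight. The probability that some poor set in $\mathcal{G}$ contains the sample is at most $2^d(7/8)^D\le2^{-\kappa-5}$. Since $T\le2^{\kappa+2}$, with probability at least $3/4$ all rounds succeed and no $G_j$ is poor. The total weight then grows by a factor of at most $9/8$ per round. A point that is missed by $e$ of the sets thus satisfies $2^e\le2^\kappa(9/8)^T$. This gives $e\le\kappa+0.17\,T<T/2$.
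\end{proof}

\section{Compressing Signs of Polynomials}\label{sec:signs}
In this section, we prove our main result.

\begin{theorem}\label{thm:signs}
There is a zero-error \PNP-algorithm that, given $a\in\Z^k$ with $k\ge2$, outputs a string $z$ of length $k^{\OO(1)}$. There is a deterministic algorithm that, given any such $z$ and a circuit $C\in\mathcal{C}_k$, computes the sign of $C(a)$ in space $k^{\OO(1)}$.
\end{theorem}

We first explain the obstacle. Given the signs of a few sampled circuits, the oracle finds a point with these signs, and Lemma~\ref{lem:boost} combines such points by majority. These points are at least as long as $a$, so we cannot output them. Nor can we ask the decoder for the first integer point with the sampled signs, since this is a Diophantine search among numbers whose length may be exponential in $k$.

Instead, we name a \emph{real} point as the maximizer of a function with a short description. The decoder reasons about this point symbolically, while the encoder approximates it on a fine grid. The following lemma ensures that both refer to nearly the same point. The number $P$ in it depends neither on the coefficients nor on the precision.

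\begin{lemma}\label{lem:isolate}
For $k,q\ge2$, there is an efficiently computable power of two $P$ with $\log P=(k+\log q)^{\OO(1)}$ such that the following holds. Let $U,\eta>0$, let $B=[-U,U]^k$, and let $h$ be the pointwise maximum of at most $q$ real polynomials of degree at most $k$. Choose $c$ uniformly from $\{0,\frac1P,\ldots,\frac{P-1}P\}^k$, and put $F_c(b)=\langle c,b\rangle-h(b)$. Then, with probability at least $1/2$, for all $\delta\ge0$ and all $b,b'\in B$ whose values are within $\delta$ of the maximum of $F_c$ on $B$,
\[
\|b-b'\|\le 8kU\eta+2\delta/\eta .
\]
\end{lemma}
\begin{proof}
For $c\in\R^k$, let $\varphi(c)=\max_{b\in B}F_c(b)$. This function is convex, and it is $U$-Lipschitz in each coordinate. With $e_i$ the $i$th unit vector, define
\[
\Delta_i(c)=\varphi(c+\eta e_i)+\varphi(c-\eta e_i)-2\varphi(c)\ge0 .
\]
For $b,b'$ as in the statement, we have $\varphi(c+\eta e_i)\ge\varphi(c)-\delta+\eta b_i$ and $\varphi(c-\eta e_i)\ge\varphi(c)-\delta-\eta b'_i$. Adding these and using symmetry gives $\eta|b_i-b_i'|\le\Delta_i(c)+2\delta$. It therefore suffices to show, for each $i$, that $\Delta_i(c)>8kU\eta^2$ with probability at most $1/(2k)$.

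Fix all coordinates of $c$ except $\tau=c_i$. Write $g(\tau)$ for $\varphi(c)$ and $\Delta(\tau)$ for $\Delta_i(c)$, and let $E=\{\tau\in[0,1]\mid\Delta(\tau)>8kU\eta^2\}$. We have
\[
\int_0^1\Delta(\tau)\,d\tau=\int_0^\eta\Big(\big(g(1+u)-g(1+u-\eta)\big)-\big(g(u)-g(u-\eta)\big)\Big)\,du\le2U\eta^2 .
\]
Hence $E$ has measure at most $1/(4k)$. Furthermore, $\tau\in[0,1]$ lies in $E$ if and only if
\[
\exists\, b^+,b^-\in B\ \ \forall\, b\in B:\quad F_{c+\eta e_i}(b^+)+F_{c-\eta e_i}(b^-)-2F_c(b)>8kU\eta^2 .
\]
The inequality is a Boolean combination of at most $q^3$ polynomial inequalities of degree at most $k$. By Fact~\ref{fact:real}(b), the set $E$ is a union of at most $J=(qk)^{k^{\OO(1)}}$ disjoint intervals. An interval of length $l$ contains at most $lP+1$ multiples of $1/P$. Taking $P\ge4kJ$, we get $\Pr[\tau\in E]\le1/(4k)+J/P\le1/(2k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:signs}]
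Index the polynomials $C$ and $-C$, for $C\in\mathcal{C}_k$, as $p_y$ with $y\in\{0,1\}^\kappa$ and $\kappa=\OO(k\log k)$. Invalid indices denote the zero polynomial. Let $f(y)=1$ if $p_y(a)>0$, and let $f(y)=0$ otherwise. It suffices to encode $f$. By integrality, $f(y)=1$ implies $p_y(a)\ge1$. Let $n\ge1$ be the largest bit length of an entry of $a$.

\smallskip\noindent\emph{Very long numbers.}
Every coefficient of every $p_y$ is computable in space $k^{\OO(1)}$ by recursion over the circuit. By Fact~\ref{fact:real}(a), the sign vectors of $(p_y)_y$ can therefore be listed in space $k^{\OO(1)}$, and thus in time $2^{k^e}$ for a constant $e$. If $n>2^{k^e}$, then the encoder has time to compute this list and the sign vector at $a$. It outputs $k$ and the position of that vector in the list. The decoder generates the list again and reads off the required entry. A flag in $z$ marks this case. From now on, we have $\log n\le k^e$.

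\smallskip\noindent\emph{Setup.}
We use the following powers of two, all of which have $(n+k)^{\OO(1)}$ bits:
\[
U=2^n,\quad \Lambda=2^{k^2+k}U^k,\quad M=2^{k+4}U,\quad \Lambda'=2M\Lambda,\quad
\rho=\frac1{16\Lambda},\quad \eta=\frac{\rho}{M},\quad \gamma=\frac{\rho\eta}{8\Lambda'} .
\]
Let $B=[-U,U]^k$, and let $\Gamma=B\cap\gamma\Z^k$. Note that $a\in\Gamma$. By~\eqref{eq:lip}, every $p_y$ is $\Lambda$-Lipschitz on $B$. For $b\in\R^k$, let
\[
G(b)=\{y\mid f(y)=1,\ p_y(b)\ge\tfrac34\}\cup\{y\mid f(y)=0,\ p_y(b)\le\tfrac14\}.
\]
This set is determined by the signs at $b$ of $2^{\kappa+1}$ polynomials. By Fact~\ref{fact:real}(a), the family $\mathcal{G}=\{G(b)\mid b\in\R^k\}$ has at most $2^d$ members for some $d=k^{\OO(1)}$. We apply Lemma~\ref{lem:boost} to this family.

\smallskip\noindent\emph{The subroutine.}
Given a list $S$ of $D$ indices, define
\[
h_S(b)=\max\Big(\{0\}\cup\{1-p_y(b)\mid y\in S,\ f(y)=1\}\cup\{p_y(b)\mid y\in S,\ f(y)=0\}\Big).
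\]
Then $h_S(a)=0$. The subroutine performs three steps.
\begin{enumerate}
\item Choose $c$ as in Lemma~\ref{lem:isolate}, with $q=D+1$ and $h=Mh_S$. The function $F_c(b)=\langle c,b\rangle-Mh_S(b)$ is $\Lambda'$-Lipschitz on $B$.
\item Find a point $\tilde b$ that maximizes $F_c$ on $\Gamma$. Grid points and their values are dyadic rationals of polynomial length, so binary search with the oracle suffices.
\item Ask the oracle whether some $b'\in\Gamma$ satisfies $F_c(b')\ge F_c(\tilde b)-\Lambda'\gamma$ and $\|b'-\tilde b\|>\rho$. If so, fail. Otherwise, return a Boolean circuit for $G(\tilde b)$, with $a$ and $\tilde b$ hardwired.
\end{enumerate}
Since $F_c(\tilde b)\ge F_c(a)$, we have $Mh_S(\tilde b)\le\langle c,\tilde b-a\rangle\le2kU$. Hence $h_S(\tilde b)\le1/8$, and $G(\tilde b)$ contains~$S$.

Every point of $B$ is within distance $\gamma$ of $\Gamma$. Thus $\tilde b$ and every $b'$ that satisfies the first condition in Step~3 have values within $\delta=2\Lambda'\gamma$ of the maximum on $B$. We have $8kU\eta\le\rho/2$ and $2\delta/\eta=\rho/2$. By Lemma~\ref{lem:isolate}, the subroutine fails with probability at most $1/2$.

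\smallskip\noindent\emph{Votes.}
Consider a successful run, and let $b^*$ be any maximizer of $F_c$ on $B$. A grid point $b'$ within distance $\gamma$ of $b^*$ satisfies $F_c(b')\ge F_c(b^*)-\Lambda'\gamma\ge F_c(\tilde b)-\Lambda'\gamma$. Step~3 then guarantees $\|b^*-\tilde b\|\le\rho+\gamma\le2\rho$. Consequently, $|p_y(b^*)-p_y(\tilde b)|\le1/8$ for every $y$. Define the \emph{vote} of the run on $y$ as the truth value of
\begin{equation}\label{eq:vote}
\exists\, b\in B\ \ \forall\, b'\in B:\quad F_c(b)\ge F_c(b')\ \wedge\ p_y(b)>\tfrac12 .
\end{equation}
We have shown that the vote equals $f(y)$ for every $y\in G(\tilde b)$.

\smallskip\noindent\emph{The output and its decoding.}
The string $z$ consists of $k$, of $n$ in binary, and, for each of the $T$ runs given by Lemma~\ref{lem:boost}, of the list $S$, the values of $f$ on $S$, and the vector $c$. Its length is $\OO(\log n+T(D\kappa+k\log P))=k^{\OO(1)}$. For every $y$, the majority of the votes is $f(y)$.

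It remains to evaluate~\eqref{eq:vote} from $z$ and $y$. Define $U$ and $M$ by repeated squaring, using $\OO(\log(n+k))$ existential variables. Introduce a variable for each gate of each circuit evaluated at $b$, and one for $h_S(b)$. Quantify these existentially and add their defining conditions as conjuncts. Do the same for $b'$, with universal quantifiers and with the defining conditions as premises. After clearing denominators, we have an $\exists\forall$-sentence of size $k^{\OO(1)}$ with quadratic integer polynomials. By Fact~\ref{fact:real}(c), it can be decided in space $k^{\OO(1)}$.
\end{proof}

\section{Application to Numerical Problems}\label{sec:meta}
An instance of a \emph{numerical problem} is a pair $(I,a)$, where $I$ is a bit string and $a\in\Z^m$. Rational numbers are given by numerators and denominators.

\paragraph{Parameterization.}
We use the \emph{structural size} $r=|I|+m$, which ignores the lengths of the numbers.

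\defbox{Sign-Based Problem}{A numerical problem is \emph{sign-based} if it is decided by an algorithm that receives $I$ and $m$, uses space $r^{\OO(1)}$, and accesses $a$ only by asking for the sign of $C(a)$, for arithmetic circuits $C$ of size and formal degree $r^{\OO(1)}$.}

Such an algorithm may ask exponentially many adaptive questions.

\paragraph{Kernelization.}
Theorem~\ref{thm:signs} gives the following meta-theorem.

\begin{theorem}\label{thm:meta}
Every sign-based problem, parameterized by the structural size, admits a zero-error polynomial \PNP-compression into QBF. If the problem is \PSPACE-hard under polynomial-time many-one reductions, then it admits a zero-error polynomial \PNP-kernel.
\end{theorem}
\begin{proof}
Choose $k=r^{\OO(1)}$ with $k\ge\max(m,2)$ such that all queried circuits lie in $\mathcal{C}_k$. Pad $a$ with zeros to length $k$, and compute $z$ by Theorem~\ref{thm:signs}. Given $(I,m,z)$, we can run the sign-based algorithm and answer its questions with the decoder. Enforcing the space bound and an exponential time bound on all inputs makes this a \PSPACE{} language. We reduce the instance $(I,m,z)$ of this language to QBF, which gives a formula of size $r^{\OO(1)}$. If the problem is \PSPACE-hard, then we reduce the formula back to it. The resulting instance has length $r^{\OO(1)}$, and this also bounds its parameter.
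\end{proof}

We illustrate the theorem with three problems. Computing the diameter of the graph of a polytope $\{x\mid Ax\le b\}$ is $\mathsf{\Pi_2^P}$-hard~\cite{Wul}, and counting its vertices is $\#\mathsf{P}$-hard~\cite{Lin}. Deciding whether the simplex method with Dantzig's rule, started at a given basis, ever brings a given variable into the basis is \PSPACE-complete~\cite{FeSa}. Hence the oracle cannot simply solve these problems, unless \PH{} collapses.

\begin{corollary}
Let the parameter be the number of rows and columns of the constraint matrix. Deciding whether the diameter, or the number of vertices, of a polytope is at most a given number admits a zero-error polynomial \PNP-compression into QBF. The above problem for Dantzig's rule admits a zero-error polynomial \PNP-kernel.
\end{corollary}
\begin{proof}
The determinant has uniform arithmetic circuits of polynomial size and formal degree~\cite{MV}. By Cramer's rule, the signs of the minors of $(A\mid b)$ determine the feasible bases and the rows that are tight at each of them. Identify a vertex with its set of tight rows. Two distinct vertices are adjacent if and only if the rank of their common tight rows is one less than the number of columns, and rank is also determined by minors. We can therefore count the vertices, and compute distances by Savitch's method, in space polynomial in the parameter. The result has polynomially many bits and is compared with the given number by one more sign test.

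In the simplex method, reduced costs and the ratios in the ratio test are quotients of minors of the matrix that holds all input numbers. We compare them by cross-multiplication. Ties are resolved by index or lexicographically, using tests of the same kind. Only the current basis and a step counter are stored. Thus all three problems are sign-based.
\end{proof}

\paragraph{Open Questions.}
We obtain kernels only for \PSPACE-hard problems because our decoder uses polynomial space. We leave open whether the diameter problem has a polynomial \PNP-kernel.

\section{Application to Weighted Model Counting}\label{sec:wmc}
The number of sign vectors in Fact~\ref{fact:real}(a) does not depend on how hard the polynomials are to evaluate. One might therefore hope to extend Theorem~\ref{thm:meta} to the following basic problem of probabilistic inference.

\problemdef{\textsc{Weighted Counting Threshold}}{A CNF formula $\phi$, a nonnegative integer weight $w_x$ for each variable $x$, and an integer $\theta$.}{Is $\sum_{\alpha\models\phi}\ \prod_{x:\,\alpha(x)=1}w_x\ge\theta$?}

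\paragraph{Parameterization.}
The parameter is $|\phi|$, so only the numbers need to be compressed. If the question were about equality, then reduction modulo a random prime would give a compression with small error.

\paragraph{Kernelization.}
For the inequality, neither randomness nor the oracle helps.

\begin{theorem}\label{thm:wmc}
Unless \PH{} collapses, \textsc{Weighted Counting Threshold} parameterized by $|\phi|$ has no polynomial compression that is computed in randomized polynomial time with an \NP-oracle and is correct with probability at least $2/3$.
\end{theorem}

For the rest of this section, suppose that such a compression into a language $R$ exists. We use it to recognize, within \PH, a short list of candidates for a vector of permanents.

Let $s$ be large, and let $m=100s^3$. Consider a formula $\phi_s$ with variables $z_j$ and $x_{j,p,q}$, for $j\in[m]$ and $p,q\in[s]$. It states that exactly one $z_j$ is true, and that $(x_{j,p,q})_{p,q}$ is a permutation matrix if $z_j$ is true and the zero matrix otherwise. This is a CNF formula of size $s^{\OO(1)}$. Let $A=(A_1,\ldots,A_m)$ be a tuple of nonnegative integer $s\times s$ matrices, and let $\lambda$ be a vector of $m$ nonnegative integers. Give $z_j$ the weight $\lambda_j$ and $x_{j,p,q}$ the weight $(A_j)_{p,q}$. The weighted count is then
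\[
\langle\lambda,v(A)\rangle,\qquad\text{where } v(A)=(\per A_1,\ldots,\per A_m).
\]
Let $\mu(A,\lambda,\theta)$ be the output distribution of the compression on this instance with threshold $\theta$. All these distributions are supported on one set of at most $2^\ell$ strings, where $1\le\ell=s^{\OO(1)}$. Put $w=14000\,m\ell$ and $W=3^w$.

A \emph{window} is given by integers $\theta_0\ge0$ and $h\ge1$. It has the thresholds $\theta_i=\theta_0+ih$ and the \emph{cells} $[\theta_i,\theta_i+h)$, for $0\le i<W$. Regard the cells, from left to right, as the leaves of a complete ternary tree of depth $w$. For fixed $A$ and $\lambda$ and a node $u$, let $\mu_u$ be the average of $\mu(A,\lambda,\theta_i)$ over the leaves $i$ below $u$. The \emph{gap} of an inner node is the total variation distance between the distributions of its left and its right child.

The distance between $\mu$ and $\nu$ equals $\mathbb{E}_{z\sim\mu}\max(0,1-\nu(z)/\mu(z))$. We can apply Fact~\ref{fact:count} first to the probabilities in this expression and then to the expectation. Hence there is a predicate in \PH, of $A$, $\lambda$, the window, and the node, that holds if the gap is at least $1/3$ and fails if it is at most $1/6$. Fix such a predicate, and call the nodes that satisfy it \emph{split}. Call a cell \emph{plausible} if every node at which its path from the root moves to the middle child is split.

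\begin{lemma}\label{lem:cells}
Fix $A$, $\lambda$, and a window. A cell that contains $\langle\lambda,v(A)\rangle$ is plausible. Moreover, fewer than $W/(20m)$ cells are plausible.
\end{lemma}
\begin{proof}
Suppose that the path to a cell containing $\langle\lambda,v(A)\rangle$ moves to the middle child of $u$. All thresholds below the left child give yes-instances, and all thresholds below the right child give no-instances. The two distributions thus give $R$ probability at least $2/3$ and at most $1/3$, respectively. Hence $u$ is split.

For the second claim, choose a uniformly random leaf and run the compression with its threshold. The mutual information between the leaf and the output is at most $\ell$. By the chain rule, it equals the expected sum, over the inner nodes $u$ on the path to the leaf, of
\[
I_u=\frac13\sum_{u'\text{ child of }u}\mathrm{KL}(\mu_{u'}\,\|\,\mu_u).
\]
If $u$ has gap $g$, then the distances of its outer children from $\mu_u$ sum to at least $g$. Pinsker's inequality gives $I_u\ge g^2/3$, which is at least $1/108$ for a split node. So the expected number of split nodes on the path is at most $108\ell$.

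The path to a plausible cell has at least $w/6$ split nodes, or it has fewer than $w/6$ middle moves. By the inequalities of Markov and Chebyshev, these events have probability at most $648\ell/w$ and $8/w$. Their sum is less than $1/(20m)$.
\end{proof}

Suppose that all entries of $v(A)$ are less than $2^n$. Call $v\in\{0,\ldots,2^n-1\}^m$ a \emph{candidate} if, for all $\lambda\in\{0,\ldots,W-1\}^m$ and all windows with $\theta_0,h\le mW2^n$, the number $\langle\lambda,v\rangle$ does not lie in an implausible cell. Being a candidate is a predicate of $(A,1^n,v)$ in \PH. By Lemma~\ref{lem:cells}, $v(A)$ is a candidate. The next lemma shows that far fewer than $2^{mn}$ vectors are candidates when $n$ is large.

\begin{lemma}\label{lem:project}
There are at most $2^{2n}W^m$ candidates.
\end{lemma}
\begin{proof}
Suppose that the set $X$ of candidates is larger. A \emph{cube of side $\sigma$} is a set $q+\{0,\ldots,\sigma-1\}^m$ with $q\in\Z^m$. Among all cubes, choose a cube $Q$ that maximizes $|X\cap Q|/\sigma^2$. Comparing with $\{0,\ldots,2^n-1\}^m$ shows that this ratio exceeds $W^m$ and that $\sigma\le2^n$. In particular, $\sigma>W$. After a shift, we may assume $Q\subseteq\{0,\ldots,2^n-1\}^m$.

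Choose $v,v'$ independently and uniformly from $X\cap Q$, and let $Y=\|v-v'\|<\sigma$. The integer points within distance $j$ of $v$ form a cube of side $2j+1$. By the choice of $Q$, we have $\Pr[Y\le j]\le(2j+1)^2/\sigma^2$. It follows that
\[
\sum_{j\ge1}\frac{\Pr[Y=j]}{j}=\sum_{j\ge1}\frac{\Pr[1\le Y\le j]}{j(j+1)}
\le\sum_{j=1}^{\sigma-1}\frac{(2j+1)^2}{\sigma^2\,j(j+1)}+\frac1\sigma\le\frac6\sigma .
\]
Now choose $\lambda$ uniformly from $\{0,\ldots,W-1\}^m$, and take the window with $\theta_0=\langle\lambda,q\rangle$ and $h=m\sigma$. Its cells cover the image of $Q$ under $\langle\lambda,\cdot\rangle$. If $v$ and $v'$ are mapped to the same cell, then $|\langle\lambda,v-v'\rangle|<m\sigma$. Suppose that $Y\ge1$, and fix all entries of $\lambda$ except one at which $v$ and $v'$ differ by $Y$. At most $2m\sigma/Y+1\le3m\sigma/Y$ values of this entry satisfy the inequality. Hence the probability of landing in the same cell is at most
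\[
\frac1{\sigma^2}+\frac{3m\sigma}{W}\cdot\frac6\sigma\le\frac{19m}{W}.
\]
This bound also holds for some fixed $\lambda$. By the Cauchy--Schwarz inequality, the image of $X\cap Q$ then meets at least $W/(19m)$ cells. All of them are plausible, which contradicts Lemma~\ref{lem:cells}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wmc}]
A \emph{question of order $s$} asks for a specified one of the lowest $s^2$ bits of the permanent of a given $s\times s$ matrix with entries in $\{0,1\}$. Such a permanent is less than $2^{s^2}$. We show how to answer these questions with polynomial advice and a fixed oracle in \PH.

Let $t=100w$ and $N=mt$. Consider any $N$ questions of order $s$, with matrices $B_{j,i}$ for $j\in[m]$ and $i\in[t]$. With an \NP-oracle, compute the $t$ smallest primes $\pi_1,\ldots,\pi_t$ above $2^{s^2}$. For large $s$, they are below $2^{s^2+1}$. By Chinese remaindering, compute nonnegative matrices $A_j$ with entries below $\pi_1\cdots\pi_t$ and with $A_j\equiv B_{j,i}\pmod{\pi_i}$ for all $i$. Then $\per A_j<2^n$ for $n=3s^3t$, and $\per B_{j,i}$ is the remainder of $\per A_j$ modulo $\pi_i$.

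Taking remainders in the same way, every candidate proposes a vector of $N$ answers. The set of proposed vectors is recognizable in \PH{} and contains the correct vector. By Lemma~\ref{lem:project}, the logarithm of its size is at most $6s^3t+2wm\le N/10$.

Given all $N$ questions and the correct answers to the first $i-1$ of them, predict the $i$th answer as follows. By Fact~\ref{fact:count}, estimate within a factor of $1.2$ how many proposed vectors extend the known answers by $0$, and how many by $1$. Choose the bit with the larger estimate. After a wrong prediction, at most $3/5$ of the previously consistent vectors remain consistent. Hence at most $N/(10\log(5/3))\le N/7$ of the $N$ predictions are wrong.

Now take any distribution on questions of order $s$, and draw the $N$ questions independently from it. By averaging, we can fix a position and the other $N-1$ questions such that the prediction at this position is wrong with probability at most $1/7$. These data and the correct answers at earlier positions form an advice string of polynomial length. By the minimax theorem, there is a distribution on such advice strings under which every single question is answered wrongly with probability at most $1/7$. There are $2^{\OO(s^2)}$ questions, so the majority over some $\OO(s^2)$ advice strings answers all of them correctly.

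The permanent of $0/1$-matrices is $\#\mathsf{P}$-complete~\cite{Val}, and $\PH\subseteq\mathsf{P}^{\#\mathsf{P}}$~\cite{Tod}. We conclude that $\PH\subseteq\mathsf{P}^{\mathsf{\Sigma}_i^{\mathsf{P}}}/\mathsf{poly}$ for a fixed $i$. By the relativized Karp--Lipton theorem~\cite{KL}, the hierarchy collapses.
\end{proof}

\section{Application to General Solution Sets}\label{sec:vc}
In this section, we replace numbers by arbitrary long data. A \emph{checker} is a polynomial-time predicate $V(x,y)$. Let $\Sol_k(x)=\{y\in\{0,1\}^k\mid V(x,y)=1\}$. Let $d_V(n,k)$ be the VC-dimension of $\{\Sol_k(x)\mid |x|\le n\}$. This is the largest size of a \emph{shattered} set, that is, of a set $Y$ such that each of its subsets has the form $Y\cap\Sol_k(x)$ with $|x|\le n$. Note that $d_V(n,k)\le\min(n+1,2^k)$. We call $V$ \emph{tame} if there is a constant $c$ with $d_V(n,k)\le(k+\log n)^c$ for all $n,k\ge2$.

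\begin{theorem}\label{thm:vc}
For every checker $V$, there is a zero-error \PNP-algorithm that, given $x$ and unary numbers $k\ge1$ and $d\ge\max(1,d_V(|x|,k))$, outputs a string of length $\OO(k^3d)$ from which $\Sol_k(x)$ is computable.
\end{theorem}
\begin{proof}
For $|x'|\le|x|$, let $G(x')$ be the set of $y\in\{0,1\}^k$ with $V(x',y)=V(x,y)$. By the Sauer--Shelah lemma~\cite{Sau}, there are at most $2^{(k+1)d}$ such sets. Given a list $S$, the subroutine uses the oracle to find the first string $x'$, ordered by length and then lexicographically, such that $G(x')$ contains $S$. We have $|x'|\le|x|$, since $x$ qualifies. Apply Lemma~\ref{lem:boost}, and output the $T$ lists together with the values $V(x,y)$ on them. The decoder recovers the same strings $x'$ by exhaustive search and takes the majority of their values.
\end{proof}

Unlike in Theorem~\ref{thm:signs}, the decoder has no space bound in terms of the length of its input. To show that the dependence on the VC-dimension is needed, we consider the following problem in $\mathsf{\Sigma_2^P}$. A \emph{$V$-gate} carries a label $x$ and maps the values $y$ on its input wires to $V(x,y)$.

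\problemdef{$\exists\forall$-\textsc{Satisfiability}$(V)$}{A circuit $\Phi(\alpha,\beta)$ with Boolean gates and $V$-gates.}{Is there an $\alpha$ such that $\Phi(\alpha,\beta)=1$ for all $\beta$?}

\paragraph{Parameterization.}
The parameter is the number of inputs, gates, and wires of $\Phi$, plus the logarithm of the length of its longest label.

\paragraph{Kernelization.}
A checker may need very long labels to shatter a large set. For a statement about all checkers, we therefore need a stronger assumption than the one in~\cite{MZ}.

\defbox{Hypothesis H}{There is an $\varepsilon>0$ such that, for all large $s$, no nondeterministic circuit with SAT-gates of size at most $2^{s^\varepsilon}$ accepts exactly the no-instances of $\exists\forall$-DNF of length $s$.}

\begin{theorem}\label{thm:dichotomy}
Let $V$ be a checker.
\begin{enumerate}
\item[(a)] If $V$ is tame, then $\exists\forall$-\textsc{Satisfiability}$(V)$ admits a zero-error polynomial \PNP-compression.
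\item[(b)] If $V$ is not tame, then it admits no such compression, assuming Hypothesis~H.
\item[(c)] If for every $c$ there is an $e$ with $d_V(k^e,k)\ge k^c$ for all large $k$, then it admits no such compression unless \Collapse.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), replace each label by the string from Theorem~\ref{thm:vc}, with the failure probability reduced by repetition.

For (b) and (c), suppose that the compression exists. We claim that there is a constant $c_0$ with the following property. Whenever $d_V(n,k)\ge(s+k+\log n)^{c_0}$ for some $n,k,s\ge2$, the no-instances of $\exists\forall$-DNF of length $s$ are recognized by a nondeterministic circuit with SAT-gates of size $(n+k+s)^{\OO(1)}$.

We first describe a composition. Let $t=2^h$ satisfy $2t\le d_V(n,k)$, so that $h\le k$. Assign distinct points $y_u$ of a shattered set to the nodes $u\in\{0,1\}^{\le h}$ of a complete binary tree. There are too many points to list them in a small circuit, so we store the address of each node at its parent. By shattering, for $b\in\{0,1\}$ and $i\in[k]$, there is a label $x_{b,i}$ of length at most $n$ such that $V(x_{b,i},y_u)$ is the $i$th bit of $y_{ub}$ for every inner node $u$. Likewise, given instances $\psi_u$ of length $s$ for the $t$ leaves $u$, there are labels $x'_1,\ldots,x'_s$ such that $V(x'_i,y_u)$ is the $i$th bit of $\psi_u$ for every leaf $u$.

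The circuit $\Phi$ has the address of the root hardwired. It reads a leaf $u$ from its existential inputs and follows the addresses down to $y_u$, using $2k$ of the $V$-gates per level. It then reads $\psi_u$ and evaluates it on the remaining existential and universal inputs. Thus $\Phi$ is a yes-instance if and only if some $\psi_u$ is. Since $h\le k$, its parameter is $(s+k+\log n)^{\OO(1)}$. Its compression therefore has fewer than $\ell$ bits, for a bound $\ell=(s+k+\log n)^{\OO(1)}$ that does not depend on $t$. For large $c_0$, we may take $\ell\le t<2\ell$.

We finish with the covering argument of Fortnow and Santhanam~\cite{FS}, as in~\cite{MZ}. For each tuple of no-instances, fix suitable labels and a successful run of the compression. There are at most $2^t$ outputs. So, for every nonempty set $Z$ of no-instances, some output is shared by at least $(|Z|/2)^t$ tuples from $Z^t$. These tuples involve at least half of $Z$. Repeating this gives at most $s+1$ outputs such that every no-instance occurs in a tuple with one of these outputs.

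Hardwire these outputs and all points $y_u$. On input $\psi$, guess a tuple containing $\psi$, the labels, and the random bits. Verify the labels, run the compression, and accept if the output is one of the hardwired ones. Every no-instance is accepted. No yes-instance is accepted, because successful runs are always correct. As $t\le n$, the circuit has size $(n+k+s)^{\OO(1)}$. This proves the claim.

For (c), choose $e$ for $c=2c_0$, and apply the claim with $k=s$ and $n=s^e$. For (b), fix an integer $j\ge2/\varepsilon$. Since $V$ is not tame, there are pairs $(n,k)$ with arbitrarily large $r=\lceil k+\log n\rceil$ and with $d_V(n,k)\ge(2r^j)^{c_0}$. For $s=r^j$, the claim gives circuits of size $2^{\OO(r)}\le2^{\OO(s^{\varepsilon/2})}$. This contradicts Hypothesis~H.
\end{proof}

\section{Conclusion and Future Work}
We showed that a SAT-solver and random bits suffice to remove, without error, the long numbers from every problem that inspects them only through the signs of small arithmetic circuits of small degree. Unless the polynomial hierarchy collapses, this fails for the polynomials of weighted model counting.

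We see three main questions. First, can Theorem~\ref{thm:signs} be made deterministic without a hypothesis? Second, is the oracle needed? Frank and Tardos need none in the linear case, and we know neither an oracle-free algorithm nor a lower bound for the signs of all minors of a matrix. Third, can the decoder be replaced by a Boolean circuit of size $k^{\OO(1)}$? This would be the step needed to obtain kernels, rather than compressions, for numerical problems inside the polynomial hierarchy.

\begin{thebibliography}{99}\small
\bibitem{ABG} A.~Amir, R.~Beigel, and W.~Gasarch. Some connections between bounded query classes and non-uniform complexity. \emph{Inf.\ Comput.}, 186, 2003.
\bibitem{BPR} S.~Basu, R.~Pollack, and M.-F.~Roy. On the combinatorial and algebraic complexity of quantifier elimination. \emph{J.~ACM}, 43, 1996.
\bibitem{BGP} M.~Bellare, O.~Goldreich, and E.~Petrank. Uniform generation of NP-witnesses using an NP-oracle. \emph{Inf.\ Comput.}, 163, 2000.
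\bibitem{BBFNN} M.~Bentert, R.~van Bevern, T.~Fluschnik, A.~Nichterlein, and R.~Niedermeier. Polynomial-time data reduction for weighted problems beyond additive goal functions. \emph{Discrete Appl.\ Math.}, 328, 2023.
\bibitem{BDL} J.~Bolte, A.~Daniilidis, and A.~S.~Lewis. Generic optimality conditions for semialgebraic convex programs. \emph{Math.\ Oper.\ Res.}, 36, 2011.
\bibitem{BCGKT} N.~H.~Bshouty, R.~Cleve, R.~Gavald\`a, S.~Kannan, and C.~Tamon. Oracles and queries that are sufficient for exact learning. \emph{J.~Comput.\ Syst.\ Sci.}, 52, 1996.
\bibitem{Cla} K.~L.~Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J.~ACM}, 42, 1995.
\bibitem{Dru} A.~Drucker. New limits to classical and quantum instance compression. \emph{SIAM J.~Comput.}, 44, 2015.
\bibitem{EKMR} M.~Etscheid, S.~Kratsch, M.~Mnich, and H.~R\"oglin. Polynomial kernels for weighted problems. \emph{J.~Comput.\ Syst.\ Sci.}, 84, 2017.
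\bibitem{FeSa} J.~Fearnley and R.~Savani. The complexity of the simplex method. In \emph{STOC}, 2015.
\bibitem{FG} F.~V.~Fomin and P.~A.~Golovach. Kernelization lower bounds under $\mathrm{NP}\ne\mathrm{coNP}$. arXiv:2612.25558, 2026.
\bibitem{FLSZ} F.~V.~Fomin, D.~Lokshtanov, S.~Saurabh, and M.~Zehavi. \emph{Kernelization: Theory of Parameterized Preprocessing}. Cambridge University Press, 2019.
\bibitem{FS} L.~Fortnow and R.~Santhanam. Infeasibility of instance compression and succinct PCPs for NP. \emph{J.~Comput.\ Syst.\ Sci.}, 77, 2011.
\bibitem{FK} H.~Fournier and P.~Koiran. Lower bounds are not easier over the reals: Inside PH. In \emph{ICALP}, 2000.
\bibitem{FT} A.~Frank and \'E.~Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. \emph{Combinatorica}, 7, 1987.
\bibitem{Fre} Y.~Freund. Boosting a weak learning algorithm by majority. \emph{Inf.\ Comput.}, 121, 1995.
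\bibitem{GPS} J.~E.~Goodman, R.~Pollack, and B.~Sturmfels. Coordinate representation of order types requires exponential storage. In \emph{STOC}, 1989.
\bibitem{Gri} D.~Grigoriev. Topological complexity of the range searching. \emph{J.~Complexity}, 16, 2000.
\bibitem{HN} D.~Harnik and M.~Naor. On the compressibility of NP instances and cryptographic applications. \emph{SIAM J.~Comput.}, 39, 2010.
\bibitem{JRW} B.~M.~P.~Jansen, S.~K.~Roy, and M.~W{\l}odarczyk. On the hardness of compressing weights. In \emph{MFCS}, 2021.
\bibitem{KL} R.~M.~Karp and R.~J.~Lipton. Some connections between nonuniform and uniform complexity classes. In \emph{STOC}, 1980.
\bibitem{Kau} R.~Kaufman. On Hausdorff dimension of projections. \emph{Mathematika}, 15, 1968.
\bibitem{KvM} A.~R.~Klivans and D.~van Melkebeek. Graph nonisomorphism has subexponential size proofs unless the polynomial-time hierarchy collapses. \emph{SIAM J.~Comput.}, 31, 2002.
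\bibitem{KP} P.~Koiran and S.~Perifel. VPSPACE and a transfer theorem over the reals. \emph{Comput.\ Complexity}, 18, 2009.
\bibitem{Lin} N.~Linial. Hard enumeration problems in geometry and combinatorics. \emph{SIAM J.~Algebraic Discrete Methods}, 7, 1986.
\bibitem{LMSZ} D.~Lokshtanov, P.~Misra, S.~Saurabh, and M.~Zehavi. Kernelization of counting problems. In \emph{ITCS}, 2024.
\bibitem{MV} M.~Mahajan and V.~Vinay. Determinant: Combinatorics, algorithms, and complexity. \emph{Chicago J.~Theor.\ Comput.\ Sci.}, 1997.
\bibitem{MNSW} P.~B.~Miltersen, N.~Nisan, S.~Safra, and A.~Wigderson. On data structures and asymmetric communication complexity. \emph{J.~Comput.\ Syst.\ Sci.}, 57, 1998.
\bibitem{MZ} H.~Molter and M.~Zehavi. On kernelization with access to NP-oracles. arXiv preprint, August 2025.
\bibitem{MY} S.~Moran and A.~Yehudayoff. Sample compression schemes for VC classes. \emph{J.~ACM}, 63, 2016.
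\bibitem{MVV} K.~Mulmuley, U.~V.~Vazirani, and V.~V.~Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica}, 7, 1987.
\bibitem{Ren} J.~Renegar. On the computational complexity and geometry of the first-order theory of the reals, Parts I--III. \emph{J.~Symbolic Comput.}, 13, 1992.
\bibitem{Sau} N.~Sauer. On the density of families of sets. \emph{J.~Combin.\ Theory Ser.~A}, 13, 1972.
\bibitem{Sto} L.~Stockmeyer. On approximation algorithms for \#P. \emph{SIAM J.~Comput.}, 14, 1985.
\bibitem{Tod} S.~Toda. PP is as hard as the polynomial-time hierarchy. \emph{SIAM J.~Comput.}, 20, 1991.
\bibitem{Val} L.~G.~Valiant. The complexity of computing the permanent. \emph{Theor.\ Comput.\ Sci.}, 8, 1979.
\bibitem{Wul} L.~Wulf. Computing the polytope diameter is even harder than NP-hard (already for perfect matchings). arXiv preprint, 2025.
\end{thebibliography}

\end{document}
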